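# The Error Floor of Single-Loop Iterative Differentiation Is a Sharp Complexity Threshold for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop iterative differentiation (ITD) replaces the inner solve of a bilevel problem by one warm-started gradient step, at the price of a non-vanishing error. This error is known to have order $\kappa^2$, where $\kappa$ is the inner condition number. We show that it marks a threshold of the problem itself. Let $M$ bound the outer gradient in the inner variable at the inner solutions, and for the target $\|\nabla\Phi\|^2\le\epsilon$ put $\theta=\sqrt\epsilon/(\kappa M)$. For every fixed $\theta>1$, the deterministic oracle complexity is $\Theta(\kappa^{3/2}/\epsilon)$, and single-loop ITD with an extrapolated warm start attains it. For every fixed $\theta<1$, every algorithm with deterministic queries needs $\Omega(\kappa^{3/2+c(1-\theta)}/\epsilon)$ oracle calls, and also $\Omega(\kappa^{5/2-C\theta}/\epsilon)$ calls. Thus the complexity changes by a polynomial factor exactly at the error floor $\kappa^2M^2$. No such method that converges as fast as this ITD can lower the floor by any constant factor.

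## 1 Introduction

Hyperparameter tuning, architecture search and data reweighting are commonly written as bilevel problems,

$$
\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}
$$

We study the case where $g(x,\cdot)$ is strongly convex with condition number $\kappa$ and $\Phi$ may be nonconvex.

Approximate implicit differentiation (AID) and penalty methods solve (1) to any accuracy. The best general bound for reaching $\|\nabla\Phi\|^2\le\epsilon$ is $\widetilde{\mathcal O}(\kappa^{7/2}/\epsilon)$ oracle calls (Chen, Ji and Zhang, 2026). Many applications use something cheaper. DARTS (Liu et al., 2019) and Meta-Weight-Net (Shu et al., 2019) take one inner step and differentiate through it. This is **single-loop ITD**.

Single-loop ITD is biased. Ji et al. (2022) bounded its limiting error between $\Omega(\kappa^2)$ and $\mathcal O(\kappa^3)$. Zhou et al. (2026) proved the rate $\mathcal O(\kappa^3/K+\kappa^2)$ after $K$ iterations and interpreted the matching error as optimality of the method.

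Two things are missing from this picture. First, the lower bound concerns ITD alone, so another algorithm might be equally fast and have no error. Second, Zhou et al. assume that $f$ is $M$-Lipschitz, in which case $\|\nabla\Phi\|\le(\kappa+1)M$ holds at every point. An error of order $\kappa^2M^2$ is informative under the weaker assumption of Ji et al., namely $\|\nabla_yf(x,y^*(x))\|\le M$. There $M$ measures the disagreement between the two levels. It is small when the training and validation losses have similar gradients, and it is zero for minimax problems. In that setting we ask: *is the error of single-loop ITD a defect of the method, or must every equally fast algorithm pay it?*

We prove that it must be paid, including its leading constant. Write $\theta=\sqrt\epsilon/(\kappa M)$. Our contributions are the following.

- **Faster rates for ITD.** Plain single-loop ITD has rate $\mathcal O(\kappa^2/K+\kappa^2M^2)$. Extrapolating the warm start gives $\mathcal O(\kappa^{3/2}/K+\kappa^2M^2)$ with the same number of oracle calls per iteration. The floor can be made arbitrarily close to $(\kappa+1)^2M^2$, and no Lipschitz condition on the Hessian is needed (Theorem 5.3).
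- **Optimality above the floor.** For fixed $\theta>1$ the oracle complexity of (1) is $\Theta(\kappa^{3/2}/\epsilon)$, with no logarithmic gap (Theorem 5.8(a)).
- **A sharp threshold at the floor.** For fixed $\theta<1$ the exponent of $\kappa$ is at least $\max\{3/2+c(1-\theta),\ 5/2-C\theta\}$. The exponent $5/2$ is reached once $\theta\le1/\ln\kappa$. It is tight up to logarithms when the inner Hessian varies slowly (Theorem 5.8(b)–(d)).

## 2 Related Work

**Table 1.** Oracle calls needed for $\|\nabla\Phi\|^2\le\epsilon$. Only the dependence on $\kappa$ and $\epsilon$ is shown.

| Method or bound | Accuracy range | Oracle calls |
|---|---|---|
| Double loop (Chen, Ji and Zhang, 2026) | all $\epsilon$ | $\widetilde{\mathcal O}(\kappa^{7/2}/\epsilon)$; $\widetilde{\mathcal O}(\kappa^{5/2}/\epsilon)$ for quadratic $g$ |
| Lower bound (Chen, Ji and Zhang, 2026) | no bound on $M$ | $\Omega(\kappa^{5/2}/\epsilon)$ |
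| Single-loop ITD (Zhou et al., 2026) | $\epsilon\gtrsim\kappa^2$ | $\mathcal O(\kappa^3/\epsilon)$ |
| Single-loop ITD (this paper) | fixed $\theta>1$ | $\mathcal O(\kappa^2/\epsilon)$ |
| Extrapolated single-loop ITD (this paper) | fixed $\theta>1$ | $\mathcal O(\kappa^{3/2}/\epsilon)$ |
| Lower bound (this paper) | all $\theta$ | $\Omega(\kappa^{\max\{3/2,\,5/2-C\theta\}}/\epsilon)$ |
| Lower bound (this paper) | fixed $\theta<1$ | $\Omega(\kappa^{3/2+c(1-\theta)}/\epsilon)$ |

**Hypergradient methods.** Finite-time analyses of AID and ITD include Ghadimi and Wang (2018), Grazzi et al. (2020) and Ji et al. (2021). The bias of truncated and one-step differentiation is studied by Shaban et al. (2019) and Bolte et al. (2023). These works bound the errors of particular estimators.

**Single-loop methods.** The closest works are Ji et al. (2022) and Zhou et al. (2026). Our upper bound uses the decoupled norm analysis of the latter: error recursions are unrolled in norms and squared afterwards. Ying, Wu and Liao (2026) obtain $\kappa^4$ scaling for single-loop methods that maintain an adjoint vector. Our $\kappa^2$ rate for plain ITD parallels that of gradient descent ascent (Lin et al., 2020).

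**Lower bounds.** We use zero-chains and the resisting oracle of Carmon et al. (2020). Inserting a quadratic chain of length $\sqrt\kappa$ between outer coordinates is due to Li et al. (2021) and Zhang et al. (2021), who obtained $\Omega(\sqrt\kappa/\epsilon)$ for minimax problems. Chen, Ji and Zhang (2026) combined this idea with amplification through $y^*$ to get $\Omega(\kappa^{5/2}/\epsilon)$. Their class places no bound on the outer gradient, so their result does not relate the hard accuracies to $\kappa M$. Hard functions with bounded gradients also arise in the lower bound of Kornowski (2026) for Goldstein stationarity. Our constructions do not use that result. One of them adapts the slowly rotating logarithmic spiral, a classical example of a near-isometry (see John, 1961).

## 3 Algorithms

Algorithm 1 contains both methods. The plain option is the single-loop ITD of Ji et al. (2022) and Zhou et al. (2026). The extrapolated option changes only the warm start, using Nesterov's scheme.

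> **Algorithm 1 (single-loop ITD).** Input: $x_0$, $y_0$, $\beta>0$. Set $\alpha=1/L$, $\tau=\kappa^{-1/2}$ and $\hat y_{-1}=z_{-1}=y_0$. For $k=0,\dots,K-1$:
>
> 1. Set $y_k^0=\hat y_{k-1}$ (*plain*) or $y_k^0=(\hat y_{k-1}+\tau z_{k-1})/(1+\tau)$ (*extrapolated*).
> 2. Set $\hat y_k=y_k^0-\alpha\nabla_yg(x_k,y_k^0)$.
> 3. (*Extrapolated only.*) Set $z_k=(1-\tau)z_{k-1}+\tau y_k^0-\frac\tau\mu\nabla_yg(x_k,y_k^0)$.
> 4. Set $h_k=\nabla_xf(x_k,\hat y_k)-\alpha\nabla^2_{xy}g(x_k,y_k^0)\nabla_yf(x_k,\hat y_k)$.
> 5. Set $x_{k+1}=x_k-\beta h_k$.
>
> Output $\bar x=x_k-t\beta h_k$, with $k$ uniform on $\{0,\dots,K-1\}$ and $t$ independently uniform on $[0,1]$.

## 4 Definitions and Assumptions

We work in the setting of Ji et al. (2022), with $\kappa=L/\mu$.

**Assumption 4.1.** The function $g$ is twice continuously differentiable and $\mu$-strongly convex in $y$. The gradients $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $(x,y)$.

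**Assumption 4.2.** For all $x$, $\|\nabla_yf(x,y^*(x))\|\le M$.

**Assumption 4.3.** The initial point satisfies $\Phi(x_0)-\inf\Phi+L\|y_0-y^*(x_0)\|^2\le\Delta$.

**Assumption 4.4.** The derivatives $\nabla_{xy}^2g$ and $\nabla_y^2g$ are $\rho$-Lipschitz. The value $\rho=\infty$ is allowed and imposes no condition.

**Definition 4.5.** An oracle call at $(x,y,v)$ returns $f$, $g$, $\nabla f$, $\nabla g$, $\nabla^2_{xy}g\,v$ and $\nabla_y^2g\,v$ at $(x,y)$. An algorithm knows the parameters above and chooses its queries deterministically and adaptively. It returns a possibly random point $\bar x$ in the linear span of $x_0$ and the queried $x$'s. We write $\mathrm{Comp}(\epsilon)$ for the least number of calls with which some algorithm guarantees $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$ on all problems, of all dimensions, that satisfy Assumptions 4.1–4.4.

The queries are unrestricted, so an arbitrary deterministic output is covered at the cost of one more call.

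**Convention on constants.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set $\theta=\infty$ when $M=0$.

## 5 Main Results

### 5.1 Challenges and Our Approach

Write $\Psi(x)=\nabla_xf(x,y^*(x))$. Since $y^*$ is continuously differentiable and $\kappa$-Lipschitz,

$$
\|\nabla\Phi(x)-\Psi(x)\|\le\kappa M,\qquad \|\Psi(x)-\Psi(x')\|\le2\kappa L\|x-x'\|.\tag{2}
$$

So the hypergradient is a slowly varying *direct* part plus a bounded *implicit* part. The implicit part is responsible for the smoothness constant $\mathcal O(\kappa^3)$ of $\Phi$, which limits the step size in earlier analyses. Above the floor it can be treated as a bounded perturbation. We therefore integrate $\nabla\Phi$ exactly along each step and never use that constant.

For the lower bounds, the rapidly varying part of the hard function must be implicit, so its gradient is at most $\kappa M$. When $\theta$ is close to $1$, we need a function whose gradient norm is hard to push even slightly below its Lipschitz constant. A standard zero-chain of length $T$ fails, because its largest gradient is about $\sqrt T$ times the guaranteed one. We build chains on binary trees instead. Each node mixes the gradients below it with weights $\cos$ and $\sin$, in such a way that the distortion does not accumulate with depth.

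### 5.2 Convergence Analysis of ITD

**Proof Sketch:** We 1) bound the inner error by a linear recursion (Lemma 5.1), 2) compare $h_k$ with $\nabla\Phi$ along the whole step (Lemma 5.2), and 3) sum an exact descent identity (Theorem 5.3). The proofs are in Appendix A.

Let $s=\kappa$ for the plain option and $s=2\sqrt\kappa$ for the extrapolated option.

**Lemma 5.1.** *Under Assumption 4.1 there are numbers $W_k\ge\|\hat y_k-y^*(x_k)\|$ such that $W_0^2\le2\kappa\|y_0-y^*(x_0)\|^2$ and*
$$W_k\le(1-1/s)W_{k-1}+2\kappa\|x_k-x_{k-1}\|\qquad(k\ge1).$$

**Lemma 5.2.** *Under Assumptions 4.1 and 4.2, for all $t\in[0,1]$,*
$$\|\nabla\Phi(x_k-t\beta h_k)-h_k\|\le(\kappa+1)M+2L\big(W_k+\kappa\beta\|h_k\|\big).$$

**Theorem 5.3.** *Suppose Assumptions 4.1–4.3 hold. Let $\delta\in(0,1]$ and $\beta=\sqrt\delta/(17\kappa sL)$. Then Algorithm 1 satisfies*
$$
\mathbb E\|\nabla\Phi(\bar x)\|^2\le\mathcal R:=(1+\delta)(\kappa+1)^2M^2+\frac{34\,\kappa s\,L\Delta}{\delta K}.
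$$
*Its iterates satisfy $\frac1K\sum_{k<K}\|\nabla\Phi(x_k)\|^2\le15\,\mathcal R$.*

**Remark 5.4.** The plain option admits $\beta=\Theta(\kappa^{-2})$ in place of $\Theta(\kappa^{-3})$. This improves the transient term of Zhou et al. (2026) by a factor $\kappa$, for the same iteration and under weaker assumptions. Extrapolation gains a further factor $\sqrt\kappa$.

### 5.3 Lower Bounds and the Threshold

**Proof Sketch:** We 1) describe single-level hard functions $D+E$, with $D$ Lipschitz and $E$ slowly varying (Definition 5.5), 2) realize $D$ as the implicit part and $E$ as the direct part of a bilevel problem (Lemma 5.6), and 3) construct three such families (Lemma 5.7). The proofs are in Appendix B.

Call a differentiable function $F$ on $\mathbb R^m$ a *$\vartheta$-chain* if, for every $t$,
$$|u_t|\le\vartheta\ \text{ and }\ u_{t+1}=\dots=u_m=0\quad\Longrightarrow\quad\partial_iF(u)=0\ \text{ for all }i>t.$$

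**Definition 5.5.** A *$(T,G)$-hard family* consists of a number $\vartheta\ge1$ and, for each $N\ge2$, functions $D,E$ on $\mathbb R^m$, $m=NT$, with the following properties.

- **(P1)** $D$ is $G$-Lipschitz and $\nabla D$ is $C$-Lipschitz.
- **(P2)** $E(u)=e_1(u_1)+\sum_{i\ge2}e_i(u_{i-1},u_i)$, where the $e_i$ are smooth and their partial derivatives of order $j=1,2,3$ are bounded by $C\kappa^{1-j}$.
- **(P3)** $|\partial_iD(u)|+\kappa^2\sum_l|\partial_i\partial_lE(u)|\le C(\vartheta+|u_i|)$ for all $i$ and $u$.
- **(P4)** $D$ and $E$ are $\vartheta$-chains.
- **(P5)** $P=D+E$ satisfies $\sup P-P(0)\le C\kappa N$, and $\|\nabla P(u)\|\ge1$ whenever $u_m=0$.

**Lemma 5.6 (Embedding).** *Let $\delta\in(0,1/8]$, $\kappa\ge64/\delta$ and $\epsilon\le c\delta\kappa L\Delta$. Suppose a $(T,G)$-hard family exists and $(1+\delta)G\sqrt\epsilon\le(1-4\delta)\kappa M$. Then, already for quadratic $g$,*
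$$\mathrm{Comp}(\epsilon)\ge c\,\delta^{3/2}\,T\,\kappa^{3/2}L\Delta/\epsilon.$$

**Lemma 5.7 (Three families).** *Let $\kappa\ge e^{10}$. A $(T,G)$-hard family exists in each of these cases:*

1. *$T=1$ and $G=0$;*
2. *$G=\frac{1+\delta}{1-\delta}$ and some $T\ge\frac12\kappa^{c\delta}$, for any $\delta\in(0,1/8]$;*
3. *$G=250/\gamma$ and some $T\ge\kappa^{1-3\gamma/2}/146$, for any $\gamma\in[1/\ln\kappa,\,1/10]$.*

**Theorem 5.8 (Sharp threshold).** *For each $\delta\in(0,1)$ there is $\kappa_0(\delta)$ such that the following holds whenever $\kappa\ge\kappa_0(\delta)$, $\rho\in[0,\infty]$, $M\ge0$ and $0<\epsilon\le c\delta\kappa L\Delta$. Let $\theta=\sqrt\epsilon/(\kappa M)$.*

*(a) If $\theta\ge1+\delta$, then*
$$c\,\kappa^{3/2}\frac{L\Delta}\epsilon\le\mathrm{Comp}(\epsilon)\le\frac C{\delta^2}\,\kappa^{3/2}\frac{L\Delta}\epsilon,$$
*and extrapolated single-loop ITD attains the upper bound.*

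*(b) If $\theta\le1-\delta$, then $\mathrm{Comp}(\epsilon)\ge c\,\delta^{3/2}\kappa^{3/2+c\delta}L\Delta/\epsilon$.*

*(c) For every $\theta$, $\mathrm{Comp}(\epsilon)\ge c\,\kappa^{\max\{3/2,\ 5/2-C\theta\}}L\Delta/\epsilon$.*

*(d) If $\theta\le1/\ln\kappa$ and $\rho M\le\mu L$, then $\mathrm{Comp}(\epsilon)=\widetilde\Theta(\kappa^{5/2}L\Delta/\epsilon)$.*

**Corollary 5.9 (Speed forces the floor).** *Suppose that, for fixed numbers $A,p,b\ge0$, all parameter values and all $K$, an algorithm with $K$ oracle calls guarantees*
$$\mathbb E\|\nabla\Phi(\bar x)\|^2\le\frac{A\kappa^pL\Delta}K+b\,\kappa^2M^2 .$$
*Then $p\ge3/2$. If $p=3/2$, then $b\ge1$. If $p<5/2$, then $b\ge c\,(5/2-p)^2$.*

**Remark 5.10.** Extrapolated ITD has $p=3/2$ and floor $(1+\delta)(1+1/\kappa)^2\kappa^2M^2$. Its exponent is therefore optimal, and so is the constant of its floor as $\kappa\to\infty$ and $\delta\to0$. Plain ITD has $p=2$, so its floor is optimal up to a constant among all methods of its speed. Part (a) also covers $M=0$: even fully aligned levels are harder, by a factor $\kappa$ up to logarithms, than minimax problems. The upper bound in (d) is the usual double-loop bound. The new content of (d) is that this bound is already tight a logarithmic factor below the floor.

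## 6 Conclusion

The error $\kappa^2M^2$ of single-loop ITD is the accuracy at which bilevel optimization becomes polynomially harder. Above it, one-step differentiation with an extrapolated warm start is optimal. Below it, no algorithm with deterministic queries keeps the same speed.

We have not determined the exact exponent for fixed $\theta<1$. Our bounds below the floor do not capture the effect of large $\rho M$, and we do not treat randomized queries.

## Appendix A. Proofs for the Single-Loop ITD Algorithms

### A.1 Proof of Lemma 5.1

For the plain option take $W_k=\|\hat y_k-y^*(x_k)\|$. The gradient step contracts distances by $1-1/\kappa$, and $y^*$ is $\kappa$-Lipschitz. This gives the claim.

For the extrapolated option define
$$\Gamma(x,y)=\tfrac2\mu\big(g(x,y)-g(x,y^*(x))\big),\qquad W(x,y,z)=\big(\Gamma(x,y)+\|z-y^*(x)\|^2\big)^{1/2},$$
and let $W_k=W(x_k,\hat y_k,z_k)$. Strong convexity gives $\Gamma\ge\|y-y^*(x)\|^2$.

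*Contraction at fixed $x$.* This is the standard potential argument (see Bansal and Gupta, 2019). Suppress $x=x_k$ and write $y=\hat y_{k-1}$, $z=z_{k-1}$, $w=y_k^0$, $q=\nabla_yg(w)$ and $\bar z=(1-\tau)z+\tau w$. Since $w-y=\tau(z-w)$, we have $(1-\tau)(w-y)+\tau(w-y^*)=\tau(\bar z-y^*)$.

Combine $g(\hat y_k)\le g(w)-\|q\|^2/(2L)$ with convexity between $w$ and $y$ (weight $1-\tau$) and strong convexity between $w$ and $y^*$ (weight $\tau$):
$$g(\hat y_k)-g(y^*)\le(1-\tau)\big(g(y)-g(y^*)\big)+\tau\langle q,\bar z-y^*\rangle-\tfrac{\tau\mu}2\|w-y^*\|^2-\tfrac{\|q\|^2}{2L}.$$
Expanding $z_k=\bar z-\tau q/\mu$ and using convexity of the squared norm gives
$$\tfrac\mu2\|z_k-y^*\|^2\le\tfrac{(1-\tau)\mu}2\|z-y^*\|^2+\tfrac{\tau\mu}2\|w-y^*\|^2-\tau\langle q,\bar z-y^*\rangle+\tfrac{\|q\|^2}{2L}.$$
Adding the two shows $W_k\le\sqrt{1-\tau}\,W(x_k,\hat y_{k-1},z_{k-1})$, and $\sqrt{1-\tau}\le1-1/s$. In particular $W_0^2\le(\kappa+1)\|y_0-y^*(x_0)\|^2$.

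*Dependence on $x$.* We have
$$\|\nabla_x\Gamma\|=\tfrac2\mu\|\nabla_xg(x,y)-\nabla_xg(x,y^*(x))\|\le2\kappa\sqrt\Gamma .$$
Thus $\sqrt{\Gamma+t}$ is $\kappa$-Lipschitz in $x$ for every $t>0$, and hence so is $\sqrt\Gamma$. The same holds for $\|z-y^*(x)\|$. So $W$ is $\sqrt2\kappa$-Lipschitz in $x$, which gives the recursion. ∎

### A.2 Proof of Lemma 5.2

We have $\|\nabla_yf(x_k,\hat y_k)\|\le M+LW_k$ and $\alpha\|\nabla^2_{xy}g\|\le1$. Hence $\|h_k-\Psi(x_k)\|\le M+2LW_k$. By (2),
$$\|\nabla\Phi(x_k-t\beta h_k)-\Psi(x_k)\|\le\kappa M+2\kappa L\beta\|h_k\|.$$
Add the two bounds. ∎

### A.3 Proof of Theorem 5.3

Write $x_{k,t}=x_k-t\beta h_k$, $r_k=2L(W_k+\kappa\beta\|h_k\|)$ and $\mathcal H^2=\sum_{k<K}\|h_k\|^2$. Unrolling Lemma 5.1 and applying Young's convolution inequality gives
$$\Big(\sum_{k<K}W_k^2\Big)^{1/2}\le\sqrt s\,W_0+2\kappa s\beta\mathcal H .$$
Therefore $(\sum_kr_k^2)^{1/2}\le2L\sqrt s\,W_0+6\kappa sL\beta\mathcal H$. With our choice of $\beta$,
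$$\frac2\delta\sum_{k<K}r_k^2\le\frac{32\kappa sL^2}\delta\|y_0-y^*(x_0)\|^2+\frac{144}{289}\mathcal H^2.\tag{3}$$

Since $\Phi$ is continuously differentiable,
$$\frac2\beta\big(\Phi(x_{k+1})-\Phi(x_k)\big)=\int_0^1\Big(\|\nabla\Phi(x_{k,t})-h_k\|^2-\|\nabla\Phi(x_{k,t})\|^2-\|h_k\|^2\Big)dt.$$
By Lemma 5.2, the first term of the integrand is at most $(1+\delta)(\kappa+1)^2M^2+2r_k^2/\delta$. Summing over $k$ and using (3) and Assumption 4.3 yields
$$\sum_{k<K}\int_0^1\|\nabla\Phi(x_{k,t})\|^2dt+\tfrac12\mathcal H^2\le K\mathcal R.\tag{4}$$
This proves the first claim.

By (2), $\|\nabla\Phi(x_k)\|\le\|\nabla\Phi(x_{k,t})\|+2\kappa M+\frac2{17}\|h_k\|$. Square this, average over $k$ and $t$, and use (4). The result is at most $3\mathcal R+12\kappa^2M^2\le15\mathcal R$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Scalar Building Blocks

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

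- $\varphi=0$ on $(-\infty,0]$, $\varphi=\pi/2$ on $[1,\infty)$, and $0\le\varphi'\le2$.
- $d(z)=z$ for $|z|\le2$, $d(z)=0$ for $|z|\ge6$, and $|d'|\le1$. Hence $|d|\le3$.
- $\chi(0)=0$ and $0\le\chi'\le2$, with $\chi'=0$ on $[-1,1]\cup[13,\infty)$ and $\chi'=2$ on $(-\infty,-2]\cup[2,12]$. Hence $\chi\le24$.

Put $\omega(z)=\sin\varphi((z-6)/6)$. Then $\omega=0$ for $z\le6$, $\omega=1$ for $z\ge12$, and $0\le3\omega'\le\sqrt{1-\omega^2}$. Considering $z\le6$ and $z\ge6$ separately, we get
$$|d'(z)+a\omega'(z)|\le\sqrt{1-\omega(z)^2}\qquad(|a|\le3).\tag{5}$$
Consequently, for $|a|\le3$ and $p\in[0,1]$,
$$\chi'(z)+p\big(d'(z)+a\omega'(z)\big)\ge0,\quad\text{and it is at least }1\text{ if }p=1\text{ and }z<12.\tag{6}$$
Indeed, the bracket equals $1$ for $|z|\le2$ and $0$ for $z\ge12$. Elsewhere it is at least $-1$ while $\chi'=2$.

### B.2 Proof of Lemma 5.6

**Step 1: the inner problem.** Let
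$$n=\lfloor\sqrt{\delta\kappa}/4\rfloor\ge2,\qquad L'=(1-2\delta)L,\qquad w_0=\frac{\delta^2L}{4n}.$$
Let $\nu_1=1$, $\nu_n=\delta$, and $\nu_j=\delta/n$ for $1<j<n$. For $t\in\mathbb R$ and $y\in\mathbb R^n$ define
$$g_1(t,y)=\frac\mu2\|y\|^2+\frac{w_0}2\sum_{j<n}\Big(\frac{y_j}{\sqrt{\nu_j}}-\frac{y_{j+1}}{\sqrt{\nu_{j+1}}}\Big)^2-L'ty_1 .$$
The Hessians of the three terms have norms at most $\mu\le\delta L$, $4w_0n/\delta=\delta L$ and $L'$. So $g_1$ is $L$-smooth, and it is $\mu$-strongly convex in $y$.

Its minimizer in $y$ is $tp$ for a fixed vector $p$. Put $\pi_j=p_j/\sqrt{\nu_j}$. Multiply the $j$-th optimality condition by $\sqrt{\nu_j}$. Summing over all $j$, and over $j>k$, gives
$$\mu\sum_j\nu_j\pi_j=L',\qquad w_0(\pi_k-\pi_{k+1})=\mu\sum_{j>k}\nu_j\pi_j .$$
Backward induction shows that all $\pi_j$ have the sign of $\pi_n$. Hence $\pi_1\ge\dots\ge\pi_n>0$. Since $\sum_{j>1}\nu_j\le2\delta$, we obtain $\pi_1\ge L'/(\mu(1+2\delta))$ and
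$$\pi_1-\pi_n\le\frac{2n\delta\mu}{w_0}\pi_1=\frac{8n^2}{\delta\kappa}\pi_1\le\frac{\pi_1}2 .$$
Thus
$$p_1\ge(1-4\delta)\kappa,\qquad p_n\ge\sqrt\delta\,\kappa/4.\tag{7}$$
For $x\in\mathbb R^m$ and $y=(y^1,\dots,y^m)\in(\mathbb R^n)^m$, set $g(x,y)=\sum_ig_1(x_i,y^i)$.

**Step 2: the outer problem.** Let $\sigma(t)=\kappa^2d(t/\kappa^2)$ and
$$\upsilon(a,b)=\frac{\varrho(b)}4\,d\Big(\frac{4a}{\varrho(b)}\Big),\qquad\varrho(b)=\sqrt{\vartheta^2+4b^2}.$$
Then $\upsilon(a,b)=a$ in a neighborhood of the diagonal $a=b$. Also $|\upsilon|\le3\varrho/4$, so $|\upsilon(a,0)|<\vartheta$, and $\partial_b\upsilon(a,0)=0$. Since $d$ has compact support, $|\varrho'|\le2$ and $|\varrho''|\le4/\varrho$, differentiation gives
$$\|\nabla\upsilon\|\le C,\qquad\|\nabla^2\upsilon\|\le C/\varrho\le C/(\vartheta+|\upsilon|).\tag{8}$$

Define
$$F(\xi,u)=D(u)+E(u)+\sum_l\partial_lE(u)\,\sigma(\xi_l-u_l).$$
Its partial derivatives are
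$$
\begin{aligned}
\partial_{\xi_i}F&=\partial_iE\,\sigma'(\xi_i-u_i),\\
\partial_{u_i}F&=\partial_iD+\partial_iE\,\big(1-\sigma'(\xi_i-u_i)\big)+\sum_l\partial_i\partial_lE\,\sigma(\xi_l-u_l).
\end{aligned}\tag{9}
$$
At $\xi=u$ we therefore have $F=P$ and $\nabla_uF=\nabla D$.

Let $\zeta=(1+\delta)\sqrt\epsilon$. For a scale $\lambda>0$ chosen below, put
$$\xi_i=\frac{x_i}\lambda,\quad a_i=\frac{y_1^i}{\lambda p_1},\quad b_i=\frac{y_n^i}{\lambda p_n},\quad u_i=\upsilon(a_i,b_i),\qquad f(x,y)=-\zeta\lambda F(\xi,u).$$
At $y=y^*(x)$ we have $a=b=u=\xi$. Hence
$$\Phi(x)=-\zeta\lambda P(x/\lambda),\qquad\|\nabla_yf(x,y^*(x))\|=\frac{\zeta\|\nabla D(\xi)\|}{p_1}\le\frac{\zeta G}{(1-4\delta)\kappa}\le M .$$
By (P5), $\|\nabla\Phi(x)\|^2\ge\zeta^2>\epsilon$ whenever $x_m=0$.

**Step 3: smoothness and initial gap.** We have $|\sigma|\le3\kappa^2$, $|\sigma'|\le1$ and $|\sigma''|\le C/\kappa^2$. By (P2), the $\xi\xi$, $\xi u$ and $uu$ blocks of the Hessian of $F-D$ are tridiagonal. Their entries are bounded by $C/\kappa^2$, $C/\kappa$ and $C$ respectively. Together with (P1), this shows that $F$ has a $C$-Lipschitz gradient in the variables $(\xi/\kappa,u)$.

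Now substitute $u_i=\upsilon(a_i,b_i)$. By the chain rule, the local Lipschitz constant of the gradient in $(\xi/\kappa,a,b)$ is at most
$$C+\max_i|\partial_{u_i}F|\,\|\nabla^2\upsilon(a_i,b_i)\|.$$
By (9), (P2) and (P3), $|\partial_{u_i}F|\le C(\vartheta+|u_i|)$. So (8) bounds this constant by $C$ everywhere.

By (7), the linear map $(x,y)\mapsto(\xi/\kappa,a,b)$ has norm at most $4/(\lambda\sqrt\delta\kappa)$. Thus $\nabla f$ is $C_1\zeta/(\lambda\delta\kappa^2)$-Lipschitz for an absolute constant $C_1$. Choose $\lambda=C_1\zeta/(\delta\kappa^2L)$.

Start at $(x_0,y_0)=(0,0)$, where $y_0=y^*(x_0)$. By (P5),
$$\Phi(0)-\inf\Phi\le C\zeta\lambda\kappa N\le\frac{C\epsilon N}{\delta\kappa L}.$$
Assumption 4.3 therefore holds with $N=\lfloor c_1\delta\kappa L\Delta/\epsilon\rfloor$ for an absolute $c_1>0$. The hypothesis on $\epsilon$ gives $N\ge2$.

**Step 4: one level per call.** Give $y_j^i$ the level $(i-1)n+j$, and give $x_i$ the level of $y_1^i$. The coordinates of $v$ have the same levels as those of $y$. We claim that a query supported on levels at most $k<mn$ returns vectors supported on levels at most $k+1$.

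For the derivatives of $g$ this follows from the form of $g_1$. For $f$, write $k=(t-1)n+j$ with $0\le j<n$. Then $b_t=0$, so $|u_t|<\vartheta$ and $\partial f/\partial y_n^t=0$. Also $\xi_i=u_i=0$ for $i>t$.

Fix $i>t$. By (P4), $\partial_iD$ and $\partial_iE$ vanish on the whole slab $\{|u_t|\le\vartheta,\ u_{t+1}=\dots=u_m=0\}$. Hence $\partial_l\partial_iE=0$ at our point for $l\le t$. For $l>t$ we have $\sigma(\xi_l-u_l)=0$. So both derivatives in (9) vanish. Thus $\nabla f$ is supported on levels at most $(t-1)n+1\le k+1$.

**Step 5: arbitrary deterministic queries.** Let $K=(m-1)n$. For matrices $X\in\mathbb R^{(m+K)\times m}$ and $Y\in\mathbb R^{(mn+2K)\times mn}$ with orthonormal columns, put
$$\tilde f(x,y)=f(X^\top x,Y^\top y),\qquad\tilde g(x,y)=g(X^\top x,Y^\top y)+\tfrac\mu2\big(\|y\|^2-\|Y^\top y\|^2\big).$$
This problem satisfies the same assumptions, and its hyper-objective is $\Phi(X^\top x)$.

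After receiving the $k$-th query, choose the columns of level $k$. Make them orthogonal to the earlier columns and to all vectors queried so far: the $x$'s for $X$, and the $y$'s and $v$'s for $Y$. Choose the remaining columns in the same way after the last query. The dimensions permit this.

The pullback of query $k$ is then supported on levels below $k$. By Step 4, its answer involves only columns already chosen. So the answers are consistent with a single instance.

The last column of $X$ has level $K+1$. It is orthogonal to the first $K$ queries, and hence to every possible output. By Step 2, every such output has $\|\nabla\Phi\|^2>\epsilon$. Therefore
$$\mathrm{Comp}(\epsilon)>(m-1)n\ge\tfrac12NTn\ge c\,\delta^{3/2}T\kappa^{3/2}L\Delta/\epsilon.\qquad∎$$

### B.3 An Additional Lemma

The next lemma joins $N$ copies of one block without increasing the Lipschitz constant of the implicit part.

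**Lemma B.1.** *Let $U:\mathbb R^T\to\mathbb R$ be smooth and satisfy:*

- **(U1)** *$\|\nabla U\|\le G_0\le C\sqrt\kappa$ and $\|\nabla^2U\|\le C$.*
- **(U2)** *$U$ is a $1$-chain, and $|U(w)|\le\kappa$ whenever $|w_T|\le1$.*
- **(U3)** *$\chi(U(w)/\kappa)=\tilde\chi((w_T+c_0)/\kappa)$ for some $c_0\in\mathbb R$ and $\tilde\chi\in\{\chi,\max\{\chi,0\}\}$.*

*Then there are functions $D,E$ of $u=(w^1,\dots,w^N)$ that satisfy (P1) with $G=G_0$, (P2), (P4) with $\vartheta=1$, the bound on $E$ in (P3), and the first half of (P5). Moreover:*

1. *The gradient of $D$ in block $i$ is $\nabla U(w^i)$ times a number in $[-1,1]$.*
2. *The gradient of $D+E$ in block $i$ is $t_i\nabla U(w^i)$ with $t_i\ge0$. If $u_m=0$, then $\max_it_i\ge1$.*

*Proof.* For $z\in\mathbb R^N$ define $\bar D_{N+1}=0$ and $\bar D_i=d(z_i)+\omega(z_i)\bar D_{i+1}$. Since $d\cdot\omega=0$, we have $|\bar D_i|\le3$. By (5) and backward induction,
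$$\|\nabla\bar D_i\|^2\le1-\omega(z_i)^2+\omega(z_i)^2\|\nabla\bar D_{i+1}\|^2\le1 .$$

Let $C_2=1+\sup(|d''|+3|\omega''|)$ and suppose $\|\nabla^2\bar D_{i+1}\|\le C_2$. Note that $\omega'^2\le1-\omega$. In a direction $(p,q)\in\mathbb R\times\mathbb R^{N-i}$, the second derivative of $\bar D_i$ is at most, in absolute value,
$$(C_2-1)p^2+2\omega'|p|\|q\|+\omega C_2\|q\|^2\le C_2p^2+(1-\omega+\omega C_2)\|q\|^2 .$$
So $\|\nabla^2\bar D_i\|\le C_2$ for every $i$.

Set $z_i=U(w^i)/\kappa$ and
$$D=\kappa\bar D_1(z),\qquad E=\kappa\sum_i\chi(z_i).$$
Then $\|\nabla D\|\le G_0$ and $\|\nabla^2D\|\le C_2G_0^2/\kappa+C\le C$. This gives (P1), and statement 1 follows from $\|\nabla\bar D_1\|\le1$.

By (U3), $E$ is a sum of one-variable functions $e(w_T^i)$ with $|e^{(j)}|\le C\kappa^{1-j}$ for $j=1,2,3$. This is (P2). By (U2), $e$ vanishes on $[-1,1]$. Hence $E$ is a $1$-chain and $\kappa^2|e''(t)|\le C|t|$.

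Next,
$$\partial_i\bar D_1=\Big(\prod_{l<i}\omega(z_l)\Big)\big(d'(z_i)+\omega'(z_i)\bar D_{i+1}\big).$$
Suppose $|u_t|\le1$, all later coordinates vanish, and $t$ lies in block $i$. Then $|z_i|\le1$, so $\omega(z_i)=0$ and the gradient of $D$ vanishes in all later blocks. Within block $i$, use that $U$ is a $1$-chain. This proves (P4).

We have $D+E\le\kappa(3+24N)$ and $(D+E)(0)\ge-3\kappa$, which is the first half of (P5).

Finally $t_i=\chi'(z_i)+\partial_i\bar D_1\ge0$ by (6). If $u_m=0$ then $z_N\le1$, so there is a first index $i$ with $z_i<12$. For this index the product above equals $1$, and (6) gives $t_i\ge1$. ∎

### B.4 Proof of Lemma 5.7, Case 1

Take $D=0$, $\vartheta=\kappa$, $z=u/\kappa$ and
$$E(u)=\kappa\sum_{i=1}^N\big(\chi(z_i)+\omega(z_{i-1})d(z_i)\big),\qquad z_0:=12 .$$
Properties (P1)–(P3) are immediate. With $z_{N+1}:=0$,
$$\partial_iE=\chi'(z_i)+\omega(z_{i-1})d'(z_i)+\omega'(z_i)d(z_{i+1}).$$
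This vanishes when $|z_{i-1}|\le1$ and $z_i=0$, which gives (P4). If $z_N=0$, then by (6) it is at least $1$ at the first index with $z_i<12$. Also $E(0)=0$ and $E\le27\kappa N$. So (P5) holds. ∎

### B.5 Proof of Lemma 5.7, Case 2

**Step 1: a function of two variables.** Fix $B\ge1$ and $\eta\in(0,1]$, and let $\bar B=2Be^{2/\eta}$. Define
$$\psi(t)=\varphi\Big(\frac\eta2\ln\frac{|t|}{2B}\Big),\qquad\psi(0)=0 .$$
Then $\psi=0$ for $|t|\le2B$ and $\psi=\pi/2$ for $|t|\ge\bar B$. Also $|t\psi'|\le\eta$ and $|t^2\psi''|\le C$.

Let $\varpi(t)=\cos\varphi(|t|-1)$, with $\varpi(\pm\infty)=0$. It equals $1$ on $[-1,1]$ and $0$ for $|t|\ge2$. Put
$$H_1=a\cos\psi(b)+\int_0^b\sin\psi,\qquad H_2=b\sin\psi(a)+\int_0^a\cos\psi,$$
$$H_0=\varpi(a/b)H_1+\big(1-\varpi(a/b)\big)H_2,\qquad H(a,b)=b+\varpi(b/\bar B)\,(H_0-b).$$
Let $r=\max\{|a|,|b|\}$. For $r\le2B$ we have $H_1=H_2=a$, so $H_0$ and $H$ extend smoothly to the origin. We claim the following, with absolute implied constants.

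- **(i)** $\|\nabla H\|=1+\mathcal O(\eta)$ and $\|\nabla^2H\|\le C/B$.
- **(ii)** If $|a|\le B$, then $\nabla H=\big(\cos\psi(b),\ (1+\mathcal O(\eta))\sin\psi(b)\big)$. If $|b|\le B$, then $\nabla H=\big((1+\mathcal O(\eta))\cos\psi(a),\ \sin\psi(a)\big)$.
- **(iii)** $H=b$ if $|b|\ge2\bar B$, and $|H|\le6\bar B$ if $|b|\le2\bar B$.

To prove these, let $e=(\cos\psi(r),\sin\psi(r))$ and compute
$$\nabla H_1=\big(\cos\psi(b),\ (1-a\psi'(b))\sin\psi(b)\big),\qquad\nabla H_2=\big((1+b\psi'(a))\cos\psi(a),\ \sin\psi(a)\big).$$
Integration by parts gives
$$\int_0^t\sin\psi=t\sin\psi(t)+\mathcal O(\eta|t|),\qquad\int_0^t\cos\psi=t\cos\psi(t)+\mathcal O(\eta|t|).\tag{10}$$
The function $H_1$ is used only where $|b|\ge r/2$, and there $|\psi(b)-\psi(r)|\le\eta$. The function $H_2$ is used only where $|a|=r$. On these sets, for $r\ge2B$,
$$H_i=\langle e,(a,b)\rangle+\mathcal O(\eta r),\qquad\nabla H_i=e+\mathcal O(\eta),\qquad\nabla^2H_i=\mathcal O(1/r).$$
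The derivatives of order $j$ of $\varpi(a/b)$ are $\mathcal O(r^{-j})$. Hence $\nabla H_0=e+\mathcal O(\eta)$ and $\nabla^2H_0=\mathcal O(1/B)$ everywhere.

The last cutoff varies only where $\bar B\le|b|\le2\bar B$. There $e=(0,1)$, and $H_1-b=\mathcal O(\eta\bar B)$ by (10). Where $H_2$ is used we have $|a|\ge\bar B$, so $H_2-b=\pm\int_0^{\bar B}\cos\psi=\mathcal O(\eta\bar B)$, again by (10). Thus $\nabla H=e+\mathcal O(\eta)$ and $\nabla^2H=\mathcal O(1/B)$. This proves (i).

On the strip $|b|\le B$ we have $H=H_2$. On the strip $|a|\le B$ we have $H_0=H_1$. In the latter strip $H=H_1$ for $|b|\le\bar B$, while for $|b|\ge\bar B$ we have $\partial_aH=0$ and $\partial_bH=1+\mathcal O(\eta)$. This proves (ii).

For (iii), use $|H_1|\le3|b|$ where $H_1$ is used, and $|H_2|\le|b|+\bar B$.

**Step 2: recursion.** Choose $\eta=c\delta$ so small that every factor $1+\mathcal O(\eta)$ in (i) and (ii) lies in $[1-\delta,1+\delta]$. Let $B_j=(12e^{2/\eta})^j$. Define functions $U_j$ on $\mathbb R^{2^j}$ by
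$$U_0(w)=w,\qquad U_{j+1}(w',w'')=H\big(U_j(w'),U_j(w'')\big),$$
where $H$ is built with $B=B_j$. Note that $B_{j+1}=6\bar B$. Write $a=U_j(w')$ and $b=U_j(w'')$. We prove four statements by induction. All are clear for $j=0$.

*(A) Either $U_j(w)=w_{\rm last}$, or both $|U_j(w)|$ and $|w_{\rm last}|$ are at most $B_j$.*

If $|b|>2\bar B$, then $U_{j+1}=b=w_{\rm last}$. Otherwise $|U_{j+1}|\le B_{j+1}$ by (iii), and $|w_{\rm last}|\le\max\{B_j,|b|\}\le B_{j+1}$.

In particular, on the open set $\{|U_j|>B_j\}$ the function $U_j$ has a unit gradient and zero Hessian.

*(B) $1-\delta\le\|\nabla U_j\|\le1+\delta$.*

We have
$$\|\nabla U_{j+1}\|^2=(\partial_aH)^2\|\nabla U_j(w')\|^2+(\partial_bH)^2\|\nabla U_j(w'')\|^2.$$
If $|a|,|b|>B_j$, this equals $\|\nabla H\|^2$. If $|a|,|b|\le B_j$, it equals $\|\nabla U_j(w')\|^2$. If $|a|\le B_j<|b|$, then by (ii) it equals
$$\cos^2\psi(b)\,\|\nabla U_j(w')\|^2+\sin^2\psi(b)\,(1+\mathcal O(\eta))^2.$$
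This is a convex combination of numbers in $[(1-\delta)^2,(1+\delta)^2]$. The case $|b|\le B_j<|a|$ follows in the same way from the second half of (ii).

*(C) $\|\nabla^2U_j\|\le C$.*

If $\nabla^2U_j(w')\ne0$, then $|a|\le B_j$ and so $|\partial_aH|\le1$. The same holds for $w''$ and $\partial_bH$. These two Hessians occupy separate diagonal blocks. Hence $\sup\|\nabla^2U_{j+1}\|\le\sup\|\nabla^2U_j\|+C/B_j$, and the increments are summable.

*(D) $U_j$ is a $1$-chain.*

If the index $t$ lies in $w''$, use the inductive hypothesis for $w''$. If it lies in $w'$, then (A) gives $|a|,|b|\le B_j$. So $\partial_bH=0$, and we use the hypothesis for $w'$.

**Step 3: conclusion.** Take the largest $J$ with $B_J\le\kappa$. Then $T=2^J\ge\frac12\kappa^{c\delta}$. By (A)–(D), $U=U_J$ satisfies (U1)–(U3) with $G_0=1+\delta$, $c_0=0$ and $\tilde\chi=\chi$.

Lemma B.1 gives $D$ and $E$ with $\|\nabla(D+E)\|\ge1-\delta$ when $u_m=0$. Property (P3) holds because $\|\nabla D\|\le2$. Dividing both functions by $1-\delta$ gives the family. ∎

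### B.6 Proof of Lemma 5.7, Case 3

**Step 1: scales.** Let $q=2(1+\gamma)\le2.2$. Set $\ell_0=1$, $r_0=-2$, $r_1=1$, and for $j\ge1$,
$$\ell_j=(3/2)^j+\gamma q^j,\qquad r_{j+1}=r_j+\ell_j .$$
Define
$$\varphi_j(z)=\varphi\Big(\frac{z-r_j}{\ell_j}\Big),\qquad S_j(z)=\int_{-\infty}^z\sin\varphi_j\cos\varphi_{j+2}.$$
Thus $\varphi_j=0$ for $z\le r_j$ and $\varphi_j=\pi/2$ for $z\ge r_{j+1}$. Also $0\le S_j\le r_{j+3}-r_j\le4\ell_{j+2}$.

Let $R_0=0$ and $R_j=2R_{j-1}+8\ell_{j+1}$. Then
$$R_j=8\cdot2^j\sum_{i=1}^j\Big(\tfrac32\big(\tfrac34\big)^i+\gamma q(1+\gamma)^i\Big)\le60\,q^j .$$
Put $A_j=\max_{i\le j}(1+2R_i/\ell_i)$. The bounds $\ell_j\ge\gamma q^j$ and $\ell_j\ge(3/2)^j$ give, respectively,
$$2A_j\le241/\gamma,\qquad\sum_jA_j/\ell_j\le121\sum_j(4q/9)^j\le C.\tag{11}$$

**Step 2: recursion.** Let $V_0=S_0$. For $j\ge1$, split $w\in\mathbb R^{2^j}$ into halves $w',w''$ with last coordinates $z',z$. Define
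$$Z_j=V_{j-1}(w')+\sin\varphi_{j+1}(z')\,V_{j-1}(w''),\qquad V_j=R_j-(R_j-Z_j)\cos\varphi_j(z)+S_j(z).$$
Here $z'$ switches on the second half, and $z$ eventually erases both halves.

By induction, $0\le Z_j\le R_j$ and $0\le V_j\le R_j+S_j(z)\le R_{j+1}/2$. Moreover, for all $j\ge0$,
$$V_j=R_j+S_j(z)\qquad\text{when }z\ge r_{j+1}.\tag{12}$$
Let $\mathbf e_{z'}$ and $\mathbf e_z$ be the coordinate vectors of $z'$ and $z$. Differentiating, and using (12) for $V_{j-1}(w')$, gives
$$
\nabla Z_j=\begin{cases}\big(\nabla V_{j-1}(w'),\ 0\big),&z'\le r_{j+1},\\[2pt]
\big(a'\cos\varphi_{j+1}(z')\,\mathbf e_{z'},\ \ \sin\varphi_{j+1}(z')\,\nabla V_{j-1}(w'')\big),&z'>r_{j+1},\end{cases}\tag{13}
$$
$$\nabla V_j=\cos\varphi_j(z)\,\nabla Z_j+a\sin\varphi_j(z)\,\mathbf e_z.\tag{14}$$
The coefficients are
$$a'=1+\varphi_{j+1}'(z')V_{j-1}(w'')\in[1,A_j],\qquad a=\cos\varphi_{j+2}(z)+\varphi_j'(z)(R_j-Z_j)\in[0,A_j],$$
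and $a\ge1$ when $z\le r_{j+2}$. By induction, all these gradients have nonnegative entries.

We prove four statements by induction. All are clear for $j=0$.

*(A) If all coordinates are at least $-1$ and $z\le r_{j+2}$, then $\|\nabla V_j\|\ge1$.*

If $z\ge r_{j+1}$, this follows from (12), since $S_j'(z)=1$. Otherwise the inductive hypothesis applies to $w''$. It also applies to $w'$ in the first case of (13). In both cases $\|\nabla Z_j\|\ge1$. The two terms of (14) have nonnegative entries, so $\|\nabla V_j\|^2\ge\cos^2\varphi_j+\sin^2\varphi_j=1$.

*(B) $\|\nabla V_j\|\le2A_j$.*

By (13), $\|\nabla Z_j\|\le2A_j$. If $z\le r_j$, then $\nabla V_j=\nabla Z_j$. If $z'\le r_{j+1}$, the two terms of (14) are orthogonal, and the bound follows. In the remaining case $z>r_j$ and $z'>r_{j+1}$. Then (12) gives $\|\nabla V_{j-1}(w'')\|\le1$. So $\|\nabla Z_j\|\le A_j$, and the triangle inequality in (14) gives $2A_j$.

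*(C) $\|\nabla^2V_j\|\le C$.*

The Hessians of the two halves occupy separate diagonal blocks and have coefficients in $[0,1]$. By (B), the remaining terms have total norm at most $C(R_j/\ell_j^2+A_j/\ell_j)\le CA_j/\ell_j$. These increments are summable by (11).

*(D) $V_j$ is a $1$-chain.*

For an index $t<2^j$ we have $z=0$, so $\nabla V_j=\nabla Z_j$. If $t$ lies in $w'$, then $z'\le1$ and the first case of (13) applies. If $t$ lies in $w''$, the gradient in $w''$ is a multiple of $\nabla V_{j-1}(w'')$. The inductive hypothesis finishes both cases.

**Step 3: the block.** Take the largest $J$ with $66q^J\le\kappa$. Then $q^J\ge\kappa/146$ and $J\le\log_2\kappa$, so
$$T=2^J=q^J(1+\gamma)^{-J}\ge\kappa^{1-3\gamma/2}/146 .$$
Define
$$U(w)=V_J(w)+\int_{-\infty}^{w_T}(1-\cos\varphi_{J+2}).$$
For $w_T\ge r_{J+1}$, (12) gives $U=w_T+c_0$, where
$$r_{J+1}+c_0=R_J+S_J(r_{J+1})\le R_{J+1}/2\le66q^J\le\kappa .$$
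For $w_T\le r_{J+1}$ we have $0\le U=V_J\le r_{J+1}+c_0\le\kappa$.

Hence (U1)–(U3) hold with $G_0=241/\gamma\le241\ln\kappa$ and $\tilde\chi=\max\{\chi,0\}$. In addition, $\nabla U$ has nonnegative entries, and $\|\nabla U\|\ge1$ when all coordinates are at least $-1$.

All functions $\varphi_j$ and $S_j$ vanish on $(-\infty,-2]$. So $\partial_iU=0$ at $w_i=-2$, and the Hessian bound gives
$$|\partial_iU(w)|\le C(1+|w_i|).\tag{15}$$

**Step 4: negative coordinates.** Let $D,E$ be given by Lemma B.1, and write $u_-=\max\{-u,0\}$ coordinatewise. Let $Q(u)=\|u_-\|^2/2$ if $\|u_-\|\le1$, and $Q(u)=\|u_-\|-1/2$ otherwise. Then
$$-\nabla Q(u)=u_-/\max\{1,\|u_-\|\}.$$
This is the projection of $u_-$ onto the unit ball. It is therefore bounded by $1$ and $1$-Lipschitz. It vanishes in every coordinate where $u_i=0$.

Replace $D$ by $D-Q$. Properties (P1), (P2) and (P4) persist with $G=250/\gamma$. Property (P3) follows from (15) and statement 1 of Lemma B.1. The first half of (P5) persists because $Q\ge0=Q(0)$.

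For the second half, let $u_m=0$. The new gradient is $\nabla(D+E)-\nabla Q$, a sum of two vectors with nonnegative entries. If $\|u_-\|\ge1$, the second has norm $1$. Otherwise all coordinates are at least $-1$, and the first has norm at least $1$ by statement 2 of Lemma B.1. ∎

### B.7 Proof of Theorem 5.8

**(a)** Lemma 5.6 with parameter $1/8$, applied to case 1 of Lemma 5.7, gives the lower bound. This holds for every $M\ge0$.

For the upper bound, apply Theorem 5.3 with parameter $\delta/2$ to the extrapolated option. Take $\kappa_0$ so large that $(1+\delta/2)(1+1/\kappa)^2\le1+\delta$. The first term of $\mathcal R$ is then at most $\epsilon/(1+\delta)\le(1-\delta/2)\epsilon$. The second is at most $\delta\epsilon/2$ once $K\ge272\kappa^{3/2}L\Delta/(\delta^2\epsilon)$. The algorithm uses $3K$ calls, plus one at $x_K$ so that its output lies in the span of the queries.

**(b)** Apply Lemma 5.6 and case 2 of Lemma 5.7, both with parameter $\delta'=\delta/8$. The condition of Lemma 5.6 holds because
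$$\frac{(1-4\delta')(1-\delta')}{(1+\delta')^2}\ge1-7\delta'\ge\theta .$$

**(c)** We take $C=10^4$ in the exponent. For $\theta\ge10^{-4}$ the claim is the lower bound proved in (a). For $\theta<10^{-4}$, use case 3 of Lemma 5.7 with $\gamma=\max\{1000\theta,1/\ln\kappa\}$. Lemma 5.6 applies with parameter $1/8$, since $\frac98\cdot\frac{250}\gamma\,\theta\le\frac12$. Finally $T\ge c\kappa^{1-1500\theta}$.

**(d)** The lower bound follows from (c). For completeness we recall the double-loop argument for the upper bound.

Let $\bar L=L+\rho M/\mu\le2L$. For $w=(x,y)$ put
$$v(w)=[\nabla_y^2g(w)]^{-1}\nabla_yf(w),\qquad\bar h(w)=\nabla_xf(w)-\nabla^2_{xy}g(w)v(w).$$
If $w'=(x',y^*(x'))$, then $\|v(w')\|\le M/\mu$ and $\bar h(w')=\nabla\Phi(x')$. Subtracting the two linear systems gives $\|v(w)-v(w')\|\le\bar L\|w-w'\|/\mu$. Hence
$$\|\bar h(w)-\nabla\Phi(x')\|\le(1+\kappa)\bar L\|w-w'\|.\tag{16}$$
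In particular $\Phi$ is $L_\Phi$-smooth with $L_\Phi=8\kappa^2L$.

Run gradient descent with step $1/L_\Phi$ and gradient errors at most $\sqrt{\epsilon/2}$. It satisfies
$$\frac1K\sum_{k<K}\|\nabla\Phi(x_k)\|^2\le\frac{2L_\Phi\Delta}K+\frac\epsilon2,$$
so $K=\lceil32\kappa^2L\Delta/\epsilon\rceil$ steps suffice. By (16), each gradient can be computed to this accuracy by two runs of Nesterov's method: one for $y$, warm-started, and one for $v$, started at zero. The same descent inequality bounds the outer steps, so the initial distances are polynomial in the parameters. Each run therefore costs $\widetilde{\mathcal O}(\sqrt\kappa)$ calls. ∎

### B.8 Proof of Corollary 5.9

Fix $\theta>\sqrt b$ and $M>0$. Set $\epsilon=\theta^2\kappa^2M^2$, and take $\Delta$ large enough for Theorem 5.8 to apply. The assumed guarantee gives
$$\mathrm{Comp}(\epsilon)\le1+\frac{A\kappa^pL\Delta}{(1-b/\theta^2)\,\epsilon}.$$
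Now let $\kappa\to\infty$. Part (c) gives $p\ge\max\{3/2,\,5/2-C\theta\}$ for every $\theta>\sqrt b$. This proves the first and third claims. If $b<1$, we may choose $\theta<1$, and part (b) gives $p>3/2$. This proves the second. ∎
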